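# Stable Matchings and Linear Programming Oracles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abeledo and Blum solve a stable roommates problem with $n$ agents and edge set $E$ by at most $2|E|+1$ linear programs over faces of the fractional stable matching polytope. We determine how far this number can be reduced by algorithms that, like theirs, consult the preferences only through such programs. With randomization, the worst-case number needed to find a stable matching is $\Theta(\log n)$. Without randomization it is $\sqrt n$, up to logarithmic factors. Both lower bounds allow arbitrary linear objectives and hold for complete preference lists with a unique stable matching.

## 1. INTRODUCTION

A *stable roommates problem* consists of $n$ agents, each of whom strictly ranks some of the others as possible partners. A matching is *stable* if no two agents would both gain by abandoning it for each other. Gale and Shapley [7] showed that such a matching always exists in the bipartite case and may fail to exist otherwise. Irving [10] gave a combinatorial polynomial algorithm for the nonbipartite problem.

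Vande Vate [19] and Rothblum [16] described the convex hull of the stable matchings of a bipartite problem by linear inequalities. For a general graph the same inequalities define the *fractional stable matching polytope*, whose extreme points Abeledo and Rothblum [2] proved to be half-integral. Abeledo and Blum [1] showed that optimization over this relaxation suffices to solve the problem. Their algorithm descends through a sequence of faces and uses at most $2|E|+1$ linear programs, where $E$ is the set of acceptable pairs. Teo and Sethuraman [18] later obtained a single linear system that is feasible exactly when a stable matching exists, by adding inequalities derived from the preferences. Kamiyama [11, 12] carried their approach over to problems with ties.

In this paper we ask how many optimizations over the original relaxation are needed. An algorithm that reads the preferences needs none, so we retain a feature of [1]: the preferences are consulted only through the solutions of the linear programs. An algorithm may choose any linear objective and may fix variables at their bounds. It may refer to an edge by its endpoints or by its position in a preference list. We obtain the following worst-case bounds on the number of linear programs.

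| | Lower bound | Upper bound |
|---|---|---|
| Randomized (expected number) | $\Omega(\log n)$, Theorem 4.2 | $\log_2\lvert E\rvert+7$, Theorem 5.2 |
| Deterministic | $\Omega(\sqrt n/\log n)$, Theorem 4.4 | $O(\sqrt n\log^{5/2}n)$, Theorem 5.4 |

Thus the bound of [1] can be improved exponentially, but only by randomization. The randomized algorithm never errs, whereas the matching lower bound permits error probability $1/3$. The deterministic algorithm uses a matrix that depends only on $n$ and whose existence we show probabilistically. The lower bounds concern *finding* a stable matching, and we do not claim them for deciding whether one exists. None of these results improves on the running time of Irving's algorithm.

We know of no earlier lower bound in this model, and of no published upper bound better than that of [1]. Rosenbaum [15] proved that deciding solvability requires $\Omega(n^2)$ Boolean queries to the agents. That bound does not apply here, since one linear program involves all the lists at once. Kullmann and Marques-Silva [13] counted calls to a satisfiability oracle for the related task of finding a maximal autarky, but their calls may contain additional clauses. Li [14] found an exponential gap between deterministic and randomized oracle complexity in learning thresholds. His instances, like ours, hide a linear order, but the oracle and the task are different.

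Background on the roommates problem and its connection with 2-satisfiability can be found in Gusfield and Irving [8] and Feder [6].

## 2. PRELIMINARIES

### 2.1. *Stable and Fractional Stable Matchings*

We write $e_i$ for a unit vector, $|g|$ for the number of nonzero entries of a vector $g$, and $\|g\|$ for its Euclidean norm.

An instance $(G;P)$ consists of a graph $G=(V,E)$, with $|V|=n$ and $E\ne\varnothing$, and a strict order $>_v$ on the neighbors of each vertex $v$. Every vertex prefers any neighbor to being single. The polytope $\mathrm{FSM}(G;P)$ consists of the nonnegative $x\in R^E$ that satisfy

$$\sum_{u}x_{u,v}\leqslant1\qquad\text{for each } v\in V, \tag{1}$$

$$x_{u,v}+\sum_{i>_uv}x_{u,i}+\sum_{j>_vu}x_{v,j}\geqslant1\qquad\text{for each }\{u,v\}\in E. \tag{2}$$

Its integral points are the incidence vectors of the stable matchings. An algorithm *solves* $(G;P)$ if it outputs a stable matching or correctly reports that there is none. An edge is a *fractional stable pair* if it has positive weight at some point of $\mathrm{FSM}(G;P)$.

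**THEOREM 2.1** [2].

(a) *$\mathrm{FSM}(G;P)$ is nonempty, and all its extreme points lie in $\{0,\frac12,1\}^E$.*

(b) *For each $v$, the left side of (1) is identically $0$ or identically $1$ on $\mathrm{FSM}(G;P)$.*

(c) *For a fractional stable pair, (2) is an equality throughout $\mathrm{FSM}(G;P)$.*

### 2.2. *The Oracle*

Let $I=\{(v,r):v\in V,\ 1\leqslant r\leqslant\deg v\}$, so that $|I|=2|E|$. The *rank coordinates* of $x$ are

$$z_{v,r}(x)\equiv-1+2\sum\{x_{u,v}: u\text{ is one of the first $r$ choices of }v\},\qquad (v,r)\in I.$$

We also put $z_{v,0}\equiv-1$. A point $x\in\mathrm{FSM}(G;P)$ has $z(x)\in[-1,1]^I$. It is half-integral exactly when $z(x)\in\{0,\pm1\}^I$, and integral exactly when $z(x)\in\{\pm1\}^I$.

A *query* consists of a linear objective in $x$ and $z$, together with any number of equations of the forms $x_{u,v}=0$, $x_{u,v}=1$, $z_i=-1$, and $z_i=1$. The equations define a face of $\mathrm{FSM}(G;P)$. The oracle either reports that this face is empty, or returns $x$ and $z(x)$ for an extreme point $x$ that maximizes the objective over it.

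An *oracle algorithm* is given $G$ and learns about $P$ only through queries. Its other computations are free. Its guarantees must hold however the oracle chooses among optimal extreme points.

## 3. FRACTIONAL STABLE MATCHINGS IN RANK COORDINATES

### 3.1. *Faces and Composition*

For $x\in\mathrm{FSM}(G;P)$ define the face

$$F(x)\equiv\{y\in\mathrm{FSM}(G;P): z_i(y)=z_i(x)\text{ whenever }z_i(x)=\pm1\}.$$

Call $u$ a *partner* of $v$ if $x_{u,v}>0$. The *extended support* $T(x)$ of [1] consists of the edges at which each endpoint ranks the other between its best and worst partners, inclusive.

**LEMMA 3.1.** *$F(x)$ is the set of points of $\mathrm{FSM}(G;P)$ whose support lies in $T(x)$.*

*Proof.* Let $y\in\mathrm{FSM}(G;P)$. By Theorem 2.1(b), a vertex $v$ has the same total weight in $x$ and $y$. If this weight is $0$, there is nothing to check at $v$. If it is $1$, then $z_{v,r}(x)=-1$ exactly for the ranks before that of $v$'s best partner, and $z_{v,r}(x)=1$ exactly from the rank of its worst partner onward. The equations at $v$ therefore say that $y$ puts no weight outside these two limits. ■

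The algorithm of [1] maximizes and minimizes over $F(x)$ the weight of a fractional edge joining some $v$ to its worst partner. The rank $r$ of that edge can be read from $z(x)$, and its weight is $(z_{v,r}-z_{v,r-1})/2$. Hence that algorithm is an oracle algorithm.

Let $Z$ be the set of vectors $z(x)$ for half-integral $x\in\mathrm{FSM}(G;P)$. The *composition* $p\circ p'$ has entry $p_i$ where $p_i\neq0$ and entry $p'_i$ elsewhere. The next lemma is a half-integral counterpart of [1, Theorem 3.11]. Its proof is the usual argument for composing autarkies (see [13]).

**LEMMA 3.2.** *If $p,p'\in Z$, then $p\circ p'\in Z$.*

*Proof.* For an edge $\{u,v\}$, let $r$ be the rank of $v$ in the list of $u$, and let $s$ be the rank of $u$ in the list of $v$. Consider the following conditions on $z\in[-1,1]^I$:

(i) $z_{v,r}$ is nondecreasing in $r$ for each $v$;

(ii) $z_{u,r}+z_{v,s-1}=0=z_{u,r-1}+z_{v,s}$ for each fractional stable pair;

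(iii) $z_{u,r}=z_{u,r-1}$, $z_{v,s}=z_{v,s-1}$, and $z_{u,r}+z_{v,s-1}\geqslant0$ for each other edge.

By Theorem 2.1(c), they hold for $z(x)$ whenever $x\in\mathrm{FSM}(G;P)$. Conversely, they imply $z_{u,r}-z_{u,r-1}=z_{v,s}-z_{v,s-1}$ for every edge. Taking half of this common value as $x_{u,v}$ gives a point of $\mathrm{FSM}(G;P)$ with rank coordinates $z$.

The conditions can be written as inequalities $\ell+\ell'\geqslant0$, where each of $\ell,\ell'$ is a coordinate, possibly some $z_{v,0}$, or the negative of one. If $\ell$ or $\ell'$ equals $1$ at $p$, it equals $1$ at $p\circ p'$, and the inequality holds there. Otherwise both vanish at $p$, so they take the same values at $p\circ p'$ as at $p'$. ■

Taking $p'$ to be the vector of a stable matching recovers the case of [1, Corollary 3.12] that we need.

**COROLLARY 3.3** [1]. *If $(G;P)$ has a stable matching, then $F(x)$ contains an integral point for every half-integral $x\in\mathrm{FSM}(G;P)$.*

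### 3.2. *Chain Instances*

Let $N\geqslant2$. A *signed order* is a sequence $s_1e_{\pi(1)},\dots,s_Ne_{\pi(N)}$ in $R^N$, where $\pi$ is a permutation and each $s_m$ is $\pm1$. Its *prefixes* are the partial sums $p^0=0,p^1,\dots,p^N$.

To each signed order we assign a *chain instance* on the complete graph with $n=4N+2$ vertices. It uses the familiar device of encoding a Boolean variable by a preference cycle and a clause by a potential blocking pair (cf. [6]).

The vertices are $\alpha$, $\omega$, and the pairs $(i,j)$ with $1\leqslant i\leqslant N$ and $j$ an integer modulo $4$. The four vertices $(i,j)$ form *cycle $i$*, in which the successor of $u=(i,j)$ is $u^+=(i,j+1)$. In cycle $\pi(m)$, call the two vertices with $(-1)^j=s_m$ *upper* and the other two *lower*.

For each $m<N$, *link* one upper vertex of cycle $\pi(m)$ with one lower vertex of cycle $\pi(m+1)$. Also link the two upper vertices of cycle $\pi(N)$. No vertex is in two links. The preferences begin as follows and are completed arbitrarily.

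- The vertices $\alpha$ and $\omega$ rank each other first.
- A cycle vertex ranks its successor first and its predecessor third. Its second choice is the vertex linked to it, or $\alpha$ if there is none.

For $\xi\in[-1,1]^N$, let $x(\xi)$ give weight $1$ to $\{\alpha,\omega\}$, weight $(1+(-1)^j\xi_i)/2$ to $\{u,u^+\}$ for $u=(i,j)$, and weight $0$ to all other edges.

**LEMMA 3.4.** *For a chain instance,*
$$\mathrm{FSM}(G;P)=\{x(\xi):\xi\in\operatorname{conv}(p^0,\dots,p^N)\},$$
*and $x(p^N)$ is the only stable matching. The formulas for $x(\xi)$ and $z(x(\xi))$ do not depend on the signed order.*

*Proof.* Let $x\in\mathrm{FSM}(G;P)$. Constraint (2) forces $x_{\alpha,\omega}=1$. For a cycle vertex $u$, let $f(u)$ and $g(u)$ be the weights on its first and second choices. Constraint (2) for $\{u,u^+\}$ and constraint (1) at $u^+$ give

$$f(u)+f(u^+)+g(u^+)=1, \tag{3}$$

and show that $u^+$ has no weight beyond its third choice.

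Sum (3) over the two upper vertices $u^+$ of a cycle, and then over the two lower ones. Comparing the sums shows that $g$ has the same total on the upper and on the lower vertices. The lower vertices of cycle $\pi(1)$ have $\alpha$ as second choice, so $g$ vanishes on that cycle. The link to cycle $\pi(2)$ then has weight $0$, and by induction $g$ vanishes everywhere. Now (3) shows that $x=x(\xi)$ for some $\xi\in[-1,1]^N$.

Every $x(\xi)$ satisfies (1). It satisfies (2) on the cycle edges and on the edges at $\alpha$ or $\omega$. It also satisfies (2) on every other edge that is not a link, since such an edge is ranked below third by its endpoints. For the links, (2) reads

$$s_1\xi_{\pi(1)}\geqslant s_2\xi_{\pi(2)}\geqslant\dots\geqslant s_N\xi_{\pi(N)}\geqslant0.$$

Within $[-1,1]^N$ these inequalities define the simplex with extreme points $p^0,\dots,p^N$. Its only point in $\{\pm1\}^N$ is $p^N$.

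Finally, $z_{u,1}=z_{u,2}=(-1)^j\xi_i$ for $u=(i,j)$, and every other rank coordinate equals $1$. ■

Call $c\in R^N$ *generic* if $c\cdot g$ takes distinct values at distinct $g\in\{0,\pm1\}^N$. In the *prefix game* a signed order is hidden. A player submits generic vectors $c$, receives each time the prefix that maximizes $c\cdot p^m$, and must finally name $p^N$.

**COROLLARY 3.5.** *There is a tie-breaking rule for the oracle under which each query on a chain instance can be simulated by one query in the prefix game.*

*Proof.* By Lemma 3.4 the objective is a known affine function of $\xi$. Each equation is always true, always false, or of the form $\xi_i=\sigma$ with $\sigma=\pm1$. For each equation of the last kind, add $M\sigma\xi_i$ to the objective, with $M$ large. Then make the objective generic by a sufficiently small perturbation that depends only on the query. If the maximizing prefix satisfies all the equations, it is an optimal extreme point of the face. Otherwise the face is empty. ■

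## 4. THE LOWER BOUNDS

Throughout this section $n=4N+2$, and the oracle follows the rule of Corollary 3.5. It therefore suffices to study the prefix game.

### 4.1. *Randomized Algorithms*

We use the arcsine law of Sparre Andersen [17], and include its short proof.

**LEMMA 4.1.** *Let $c$ be generic. Arrange $L$ of its entries in uniformly random order with independent uniform signs, and let $S_0=0,S_1,\dots,S_L$ be the partial sums. For $1\leqslant r\leqslant L$, the largest partial sum is among the last $r$ with probability at most $2\sqrt{r/L}$.*

*Proof.* The numbers $u_j=4^{-j}\binom{2j}{j}$ satisfy $\sum_{j=0}^Lu_ju_{L-j}=1$ and $u_j\leqslant(2j+1)^{-1/2}$. Let $\theta$ be the probability that $S_1,\dots,S_L$ are all positive. We show by induction on $L$ that $\theta=u_L$ and that the maximum is at $j$ with probability $u_ju_{L-j}$.

The maximum is at $j$ exactly when the first $j$ terms, read backward, have positive partial sums and the remaining terms have negative partial sums. Given the set of the first $j$ entries, these two events are independent. For $0<j<L$ the probability is therefore $u_ju_{L-j}$. For $j=0$ and $j=L$ it is $\theta$, by symmetry. The probabilities sum to $1$, so $\theta=u_L$.

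For $r\leqslant L/2$ the required probability is $\sum_{i<r}u_iu_{L-i}\leqslant L^{-1/2}\cdot2\sqrt r$. For larger $r$ the bound is trivial. ■

**THEOREM 4.2.** *A randomized oracle algorithm that makes at most $k$ queries has success probability at most $16^{k+1}N^{-1/4}$ on some chain instance. Consequently, an oracle algorithm that finds the stable matching of every chain instance with probability at least $2/3$ makes an expected $\Omega(\log n)$ queries on one of them.*

*Proof.* Choose the signed order uniformly at random. By averaging, it suffices to consider a deterministic player, whose strategy we may take to be defined for all sequences of answers. Let the player make exactly $K=k+1$ queries, the last being a small generic perturbation of its guess. If the guess is correct, the last answer is $p^N$.

Put $h=\lfloor\log_{16}N\rfloor$. Let $L_j=N-16^{h-j}$ for $0\leqslant j\leqslant h$, and let $L_{h+1}=N$. The *level* of $p^m$ is the least $j$ with $m\leqslant L_j$. For $0\leqslant i<j\leqslant h+1$,

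$$\frac{L_j-L_{j-1}}{L_j-L_i}\leqslant16^{-(j-i-1)}. \tag{4}$$

Fix a sequence $0=j_0\leqslant j_1\leqslant\dots\leqslant j_K=h+1$. Consider the simulated run in which query $t$ is answered by the best prefix of length at most $L_{j_t}$. In this run, query $t$ is determined by the first $L_{j_{t-1}}$ terms of the signed order. Let $A_t$ be the event that $j_t=j_{t-1}$ or that the simulated answer $t$ has level $j_t$. This event is determined by the first $L_{j_t}$ terms.

Suppose that $j_t>j_{t-1}$. Condition on the first $L_{j_{t-1}}$ terms and on the set of coordinates in the next $L_{j_t}-L_{j_{t-1}}$ positions. For $A_t$ to occur, the largest partial sum over these positions must be among the last $L_{j_t}-L_{j_t-1}$. By Lemma 4.1 and (4), the conditional probability of $A_t$ is at most $8\cdot4^{-(j_t-j_{t-1})}$. This bound is trivial when $j_t=j_{t-1}$. Hence

$$\Pr(A_1\cap\dots\cap A_K)\leqslant8^K4^{-(h+1)}.$$

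If the true run succeeds, let $j_t$ be the highest level among its first $t$ answers. The simulated run for this sequence coincides with the true run, and all its events $A_t$ occur. There are $\binom{h+K}{K-1}\leqslant2^{h+K}$ sequences, so the success probability is at most $16^K2^{-(h+1)}\leqslant16^KN^{-1/4}$.

Finally, suppose that an algorithm succeeds with probability at least $2/3$ and makes at most $\kappa$ queries in expectation on every chain instance. Stopped after $\lfloor3\kappa\rfloor$ queries, it still succeeds with probability at least $1/3$. Hence $\kappa=\Omega(\log N)$. ■

### 4.2. *Deterministic Algorithms*

Against a deterministic player we build the signed order in blocks, one for each query. A block ends with a long descent of the current objective, and its total is nearly zero for all earlier objectives. Later blocks are then unable to make up the descent.

Set

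$$\lambda=\lceil\log_2N\rceil,\qquad k=\left\lfloor\frac{\sqrt N}{20\lambda}\right\rfloor,\qquad D=9k\lambda,\qquad B=12\lambda D,$$

and assume $k\geqslant1$. Then $\lambda\geqslant3$ and $k\geqslant\sqrt N/(40\lambda)$, and hence

$$3Bk<N,\qquad D+k+6k\lambda\leqslant B/2,\qquad 2\sqrt{N\lambda}\leqslant B/2. \tag{5}$$

The following lemma supplies the blocks. Its proof adapts the pigeonhole method of partial coloring (Beck [5]) so that the errors of all rounds are bounded together.

**LEMMA 4.3.** *Vectors $y^1,\dots,y^k\in\{0,\pm1\}^N$ with disjoint supports are to be chosen in rounds. Call a coordinate free if no earlier vector uses it. At the start of round $t$ we are given a set $S_t$ of $2B$ free coordinates and a vector $\varphi^t\in[-1,1]^N$, both of which may depend on the earlier choices. We can choose $y^t$ and a positive integer $\varepsilon_t$ in round $t$ so that*

(a) *the support of $y^t$ contains $S_t$, and $|y^t|\leqslant3B$;*

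(b) *$|\varphi^\tau\cdot y^t|\leqslant\varepsilon_t$ for all $\tau<t$;*

(c) *$\varepsilon_1+\dots+\varepsilon_t\leqslant D+t$.*

*Proof.* Call $g\in\{0,\pm1\}^N$ *balanced* in round $t$ if $|\varphi^\tau\cdot g|\leqslant1/N$ for all $\tau<t$. Begin the round with $y=0$ and $U=S_t$. While $U\ne\varnothing$, look for a balanced $g$ that

- uses only free coordinates outside the support of $y$,
- has at least $|U|/8$ nonzero entries in $U$, and
- has at most $2D$ nonzero entries outside $U$.

If there is one, add it to $y$ and delete its support from $U$. Otherwise end the loop. Since $(7/8)^6<1/2$, at most $6\lambda$ vectors are added.

Let $U_t$ be the final set $U$, and obtain $y^t$ from $y$ by setting the entries in $U_t$ to $1$. Then $|y^t|\leqslant2B+12\lambda D=3B$, so (a) holds. Part (b) holds with $\varepsilon_t=|U_t|+1$.

For (c), suppose that $|U_1|+\dots+|U_t|>D$. If one of these disjoint sets has more than $D$ elements, select that set alone. Otherwise select a minimal subfamily of total size greater than $D$. Its total size is then at most $2D$.

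For each selected set $U$, take a maximal collection of words in $\{0,1\}^U$ with pairwise Hamming distances at least $|U|/8$. The binary entropy of $1/8$ is less than $2/3$, so a ball of radius $|U|/8$ contains at most $2^{2|U|/3}$ words. The collection therefore has at least $2^{|U|/3}$ members. Combining one word from each collection, with zeros elsewhere, gives more than $2^{D/3}\geqslant N^{3k}\geqslant(2N^2)^k$ vectors in $\{0,1\}^N$.

Divide $[-N,N]$ into $2N^2$ intervals of length $1/N$. Two of our vectors have their inner products with $\varphi^\tau$ in the same interval for every $\tau<t$. Their difference $g$ is nonzero and is balanced in each of the first $t$ rounds.

Let $U_\tau$ be the earliest selected set on which $g$ is nonzero. Then $g$ has at least $|U_\tau|/8$ nonzero entries in $U_\tau$. It has at most $2D$ others, and they lie in sets from later rounds, so they were unused throughout round $\tau$. Thus $g$ was available when the loop of round $\tau$ ended, a contradiction. ■

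We also use Hoeffding's inequality [9] in the following form. A sum of $j$ random terms in $[-1,1]$, independent or sampled without replacement, differs from its mean by more than $2\sqrt{j\lambda}$ with probability at most $2e^{-2\lambda}\leqslant2/N^2$. Given at most $kN$ such sums, some outcome keeps all of them within their bounds.

**THEOREM 4.4.** *A deterministic oracle algorithm that finds the stable matching of every chain instance makes more than $\lfloor\sqrt N/(20\lceil\log_2N\rceil)\rfloor$ queries on one of them.*

*Proof.* The case $k=0$ is trivial. Otherwise we answer $k$ queries consistently with two signed orders that have different final prefixes.

*Constructing block $t$.* On receiving the query $c^t$, let $S_t$ consist of the $2B$ free coordinates with the largest values of $|c^t_i|$. There are enough free coordinates by (5). Let $M_t>0$ be the least of these values. Let $\varphi^t$ equal $c^t/M_t$ on the other free coordinates and $0$ elsewhere. Obtain $y^t$ and $\varepsilon_t$ from Lemma 4.3, and define

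$$b_0=B,\qquad b_t=b_{t-1}-\varepsilon_t-6\lambda.$$

By Lemma 4.3(c) and (5), $B/2\leqslant b_t\leqslant B$.

After replacing $y^t$ by $-y^t$ if necessary, we have $c_i^ty_i^t\leqslant-M_t$ for at least $B$ indices $i\in S_t$. Block $t$ consists of the nonzero terms $y^t_ie_i$. We place $b_t$ terms with $c_i^ty_i^t\leqslant-M_t$ last and call them the *tail*. The other $\ell\leqslant3B$ terms form the *head*.

*Ordering the head.* We claim that the head can be ordered so that every partial sum $w$ of the block satisfies

$$\varphi^\tau\cdot w\leqslant\varepsilon_t+b_t+6\lambda=b_{t-1}\qquad\text{for all }\tau<t. \tag{6}$$

If $w$ includes the whole head, it differs from $y^t$ in at most $b_t$ entries, so $\varphi^\tau\cdot w\leqslant\varepsilon_t+b_t$. Now order the head at random, and let $w$ be the sum of all but its last $j$ terms. As $b_t/\ell\geqslant1/6$, the mean of $\varphi^\tau\cdot w$ is at most

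$$(1-j/\ell)(\varepsilon_t+b_t)\leqslant\varepsilon_t+b_t-j/6.$$

By Hoeffding's inequality for the $j$ omitted terms, some order keeps the deviation at most $2\sqrt{j\lambda}$ for all $j$ and $\tau$. Since $2\sqrt{j\lambda}\leqslant j/6+6\lambda$, this order satisfies (6).

Append the block to the signed order, and answer $c^t$ with the best prefix constructed so far.

*Completing the order.* After $k$ blocks some coordinates are still free. List them in any order. By Hoeffding's inequality and (5), they can be signed so that all their partial sums $w$ satisfy $|\varphi^\tau\cdot w|\leqslant2\sqrt{N\lambda}\leqslant b_k$ for every $\tau\leqslant k$. The opposite signs have the same property. Use either choice as block $k+1$.

*Checking the answers.* Let $p$ be the prefix at the end of block $\tau\leqslant k$, and let $p'$ be a prefix ending in a block $t>\tau$. By Lemma 4.3(b), (6), and the choice of the last block,

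$$\varphi^\tau\cdot(p'-p)\leqslant\sum_{\tau<u<t}\varepsilon_u+b_{t-1}\leqslant b_\tau.$$

On the support of $p'-p$ we have $c^\tau=M_\tau\varphi^\tau$, so $c^\tau\cdot p'\leqslant c^\tau\cdot p+M_\tau b_\tau$. The prefix just before the tail of block $\tau$ has value at least $c^\tau\cdot p+M_\tau b_\tau$. Hence no later prefix beats the answer given to $c^\tau$.

All $k$ answers are therefore correct for both completions. These have different vectors $p^N$, so the player cannot name $p^N$. ■

## 5. THE ALGORITHMS

We now show, for arbitrary instances, that Theorem 4.2 is sharp up to a constant factor and Theorem 4.4 up to logarithmic factors.

Both algorithms descend through faces as in [1]. One initial query supplies a half-integral point $x$, and we write $p=z(x)$. To *probe* with $c\in R^I$ is to maximize $c\cdot z$ over $F(x)$ and replace $x$ by the answer. The successive faces are nested. Hence a coordinate of $p$ that becomes nonzero never changes again, and we call it *fixed*. Moreover,

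$$c\cdot p'\leqslant c\cdot p\quad\text{if $p$ answers the probe $c$ and $p'$ is any later point.} \tag{7}$$

To *test* a zero coordinate $i$ is to probe with $e_i$ and then with $-e_i$. If $p_i$ is still zero, then $z_i$ vanishes on the current face. By Corollary 3.3 there is then no stable matching, and the algorithm stops with that report. If all coordinates become fixed, $x$ is a stable matching.

### 5.1. *A Randomized Algorithm*

Call a coordinate *live* if it is zero at $p$ and nonzero at some half-integral point of $F(x)$. For a *random probe*, choose a uniformly random order $i_1,\dots,i_m$ of $I$ and independent uniform signs $\sigma_1,\dots,\sigma_m$, and probe with

$$c=\sum_{t=1}^m\sigma_t3^{-t}e_{i_t}.$$

**LEMMA 5.1.** *The expected number of live coordinates after a random probe is at most half the number before it.*

*Proof.* Let $Y_0$ consist of the members of $Z$ that agree with $p$ on its fixed coordinates. Let $Y_t$ consist of the members $y$ of $Y_{t-1}$ that maximize $\sigma_ty_{i_t}$. The objective $c$ orders $\{0,\pm1\}^I$ lexicographically, so the answer to the probe is the only member of $Y_m$. By Lemma 3.2, each $Y_t$ is closed under composition.

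Relative to $Y_t$, call a coordinate *won* if it is nonzero in every member, *lost* if it is zero in every member, and *open* otherwise. The open coordinates of $Y_0$ are the live ones. Each is eventually won or lost, and only those that are lost can be live after the probe. It therefore suffices to show that each step wins, in expectation, at least as many open coordinates as it loses.

Condition on the first $t-1$ steps. Let $A$ be the set of open coordinates of $Y_{t-1}$. Let $Q$ be the set of pairs $(i,j)\in A\times A$ such that $y_i\ne0$ implies $y_j\ne0$ for all $y\in Y_{t-1}$. With $i=i_t$, there are three cases.

(i) The coordinate $i$ is already lost. Then $Y_t=Y_{t-1}$.

(ii) The members of $Y_t$ are nonzero at $i$. Then $y\circ y'\in Y_t$ for all $y\in Y_t$ and $y'\in Y_{t-1}$, so no open coordinate becomes lost. If $i\in A$, every $j$ with $(i,j)\in Q$ is won.

(iii) We have $i\in A$ and $Y_t=\{y\in Y_{t-1}:y_i=0\}$. The open coordinates that become lost are exactly the $j$ with $(j,i)\in Q$.

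No member of $A$ has been processed yet, so each equals $i_t$ with probability $1/(m-t+1)$. Given $i_t\in A$, at least one of the two signs leads to case (ii). The expected number won is thus at least $|Q|/(2(m-t+1))$, and the expected number lost is at most this quantity. ■

**THEOREM 5.2.** *There is a randomized oracle algorithm that always solves $(G;P)$ and makes at most $\log_2|E|+7$ queries in expectation.*

*Proof.* After the initial query, make $\lceil\log_2(2|E|)\rceil$ random probes. Then test zero coordinates until none remains or a test stops the algorithm. By Lemma 5.1, the expected number of live coordinates after the random probes is at most $1$. Every test that does not stop the algorithm fixes one of them, so the expected number of tests is at most $2$. The expected number of queries is at most $1+(\log_2|E|+2)+4$. ■

### 5.2. *A Deterministic Algorithm*

The deterministic algorithm works with a low-dimensional image of $p$. Once that image can no longer change, any change of $p$ must fix many coordinates at once.

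Let $b\geqslant2$ be a power of $2$ of order $\sqrt{n/\log n}$. Fix a matrix $\Phi\in\{\pm1\}^{d\times n}$, with $d=O(b\log n)$, such that

$$\tfrac12d|g|\leqslant\|\Phi g\|^2\leqslant2d|g|\qquad\text{for all }g\in\{0,\pm1\}^n\text{ with }|g|\leqslant b. \tag{8}$$

This is a case of the restricted isometry property (see [4]). For each $g$, a uniformly random sign matrix violates (8) with probability at most $2e^{-d/24}$ [3]. There are at most $(2n+1)^b$ vectors $g$, so a suitable $\Phi$ exists.

Let $J\subseteq I$ have at most $n$ elements, and identify them with distinct columns of $\Phi$. The *image* of $p$ is the integer vector $\Phi p_J$. To *move in direction* $w\in R^d$ is to probe with the objective $w\cdot\Phi z_J$. We use two operations.

To *measure row $i$*, move in direction $e_i$ and then in direction $-e_i$, obtaining images $q'$ and $q''$. The *width* is the nonnegative integer $q'_i-q''_i$. By (7), all later images have their $i$th entry in $[q''_i,q'_i]$. The number of coordinates of $J$ fixed during the measurement is at least its width.

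A *correction* involves a stored vector $y\in R^d$ and a threshold $\beta$. From the current image $q$, move in direction $y-q$, obtaining $q'$. Replace $y$ by $q$ if

$$\|y-q'\|^2-\|q-q'\|^2\geqslant d\beta. \tag{9}$$

THE PROCEDURE FIX($J$).

```
begin
  for β = b, b/2, ..., 1 do
    y := the current image
    for i = 1, ..., d do
      measure row i
      while the width is at least β do
        make a correction
        measure row i again
  while some coordinate in J is zero do
    test it
end
```

**LEMMA 5.3.** *FIX($J$) makes $O(\sqrt n\log^{3/2}n)$ queries. It either fixes every coordinate in $J$ or correctly reports that there is no stable matching.*

*Proof.* Only the number of queries needs proof. Each value of $\beta$ defines a *phase*. An *attempt* is a measurement of width at least $\beta$ together with the correction that follows it. An attempt takes three queries, and a phase takes $2d$ queries besides its attempts. The first phase has at most $n/b$ attempts. Consider any later phase.

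*The vector $y$ is replaced at most $4\beta$ times.* Let $f$ be the image at the end of the phase. The preceding phase confined each entry of the image to an interval of length less than $2\beta$. Hence $\|f-y\|^2\leqslant4d\beta^2$ at the start.

In a correction, the function $\zeta\mapsto\|\zeta-q\|^2-\|\zeta-y\|^2$ is affine with gradient $2(y-q)$. By (7), its value at $f$ is at most its value at $q'$. If (9) holds, it follows that $\|f-q\|^2\leqslant\|f-y\|^2-d\beta$. Each replacement thus decreases $\|f-y\|^2$ by at least $d\beta$, which proves the claim.

*A stretch without progress is short.* Consider consecutive attempts of the phase during which $y$ is not replaced. Suppose that fewer than $b$ coordinates of $J$ are fixed from the start of the first to the end of the last. Let attempt $t$ fix $m_t$ coordinates of $J$ and end at the image $q_t$. Its correction fixes at most $m_t-\beta$ of them. By (8) and the failure of (9),

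$$\|y-q_t\|^2<d\beta+2d(m_t-\beta)\leqslant2dm_t.$$

Suppose that $\nu\geqslant1$ of these attempts have $2^j\leqslant m_t<2^{j+1}$, and let $t$ and $u$ be the first and last of them. At least $(\nu-1)2^j$ coordinates of $J$ are fixed between $q_t$ and $q_u$. Hence

$$\tfrac12d(\nu-1)2^j\leqslant\|q_u-q_t\|^2\leqslant2\|y-q_t\|^2+2\|y-q_u\|^2<16d\,2^j,$$

and so $\nu\leqslant32$. As $1\leqslant m_t<b$, the stretch has at most $32\log_2b$ attempts.

*Counting the queries.* Divide the attempts of the phase into consecutive groups of $32\log_2b+1$. During each complete group, either $y$ is replaced or at least $b$ coordinates of $J$ are fixed. If the phase fixes $n_\beta$ coordinates of $J$, it therefore has at most

$$(32\log_2b+1)(4\beta+n_\beta/b+1)$$

attempts. Since $\sum\beta<2b$ and $\sum n_\beta\leqslant n$, all the phases together take $O((d+b+n/b)\log b)=O(\sqrt n\log^{3/2}n)$ queries.

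After the phase $\beta=1$ every row has width $0$, and the image never changes again. A test that does not stop the algorithm changes $p_J$ by a nonzero $g$ with $\Phi g=0$. By (8), $|g|>b$. Hence there are at most $n/b+1$ tests. ■

**THEOREM 5.4.** *There is a deterministic oracle algorithm that solves $(G;P)$ with $O(\sqrt n\log^{5/2}n)$ queries.*

*Proof.* For each vertex $v$ the entries $p_{v,r}$ are nondecreasing in $r$, so the zero entries form an interval. Form $J$ by taking a middle coordinate from each nonempty interval, and run FIX($J$). A coordinate fixed at $1$ forces all later entries of its vertex to be $1$, and one fixed at $-1$ forces all earlier entries to be $-1$. Unless the procedure reports that there is no stable matching, every interval therefore loses at least half its elements. After at most $\lceil\log_2n\rceil$ repetitions all coordinates are fixed. The bound follows from Lemma 5.3. ■

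Given $\Phi$, both algorithms run in polynomial time, and their objectives have polynomial encoding length. The lower bounds of Section 4 assume neither property.

## REFERENCES

1. H. Abeledo and Y. Blum, Stable matchings and linear programming, *Linear Algebra Appl.* 245:321–333 (1996).
2. H. Abeledo and U. G. Rothblum, Stable matchings and linear inequalities, *Discrete Appl. Math.* 54:1–27 (1994).
3. D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. System Sci.* 66:671–687 (2003).
4. R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28:253–263 (2008).
5. J. Beck, Roth's estimate of the discrepancy of integer sequences is nearly sharp, *Combinatorica* 1:319–325 (1981).
6. T. Feder, A new fixed point approach for stable networks and stable marriages, *J. Comput. System Sci.* 45:233–284 (1992).
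7. D. Gale and L. S. Shapley, College admissions and the stability of marriage, *Amer. Math. Monthly* 69:9–15 (1962).
8. D. Gusfield and R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms*, MIT Press, Cambridge, Mass., 1989.
9. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58:13–30 (1963).
10. R. W. Irving, An efficient algorithm for the "stable roommates" problem, *J. Algorithms* 6:577–595 (1985).
11. N. Kamiyama, A linear programming approach to the super-stable roommates problem, arXiv:2503.16052, 2025.
12. N. Kamiyama, The strongly stable roommates problem and linear programming, arXiv:2510.16385, 2025.
13. O. Kullmann and J. Marques-Silva, Computing maximal autarkies with few and simple oracle queries, arXiv:1505.02371, 2015.
14. X. Li, An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order, arXiv:2609.10196, 2026.
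15. W. Rosenbaum, A quadratic lower bound for stable roommates solvability, arXiv:2502.06464, 2025.
16. U. G. Rothblum, Characterization of stable matchings as extreme points of a polytope, *Math. Programming* 54:57–67 (1992).
17. E. Sparre Andersen, On the fluctuations of sums of random variables, *Math. Scand.* 1:263–285 (1953).
18. C.-P. Teo and J. Sethuraman, The geometry of fractional stable matchings and its applications, *Math. Oper. Res.* 23:874–891 (1998).
19. J. H. Vande Vate, Linear programming brings marital bliss, *Oper. Res. Lett.* 8:147–153 (1989).
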